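# Multi Kernel Learning after the Online Stage: Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic solvers for $p$-norm Multi Kernel Learning (MKL) slow down when the regularization parameter $\lambda$ is small or $p$ is close to 1. The OBSCURE algorithm of Orabona, Jie and Caputo counters this with an online stage that returns a radius $R$, used as a bound on the norm of the optimum. The same number certifies more: the optimal objective value is at most $\lambda R^2/2$. We ask how fast a problem with this certificate can be optimized.

For hinge losses we determine the minimax error after $T$ samples, up to logarithmic factors, for every $p\in[1,2]$ and every number of kernels. We prove that 1) for fixed $p>1$ the rate is exactly $R^2/T$, independently of $\lambda$, in place of the known $\min\{1/(\lambda T),R/\sqrt T\}$; 2) as $p$ approaches 1 there are up to four regimes, one of order $T^{-2/3}$, governed by the ratio of the number of kernels to $R^2$; 3) OBSCURE itself nearly attains $R^2/T$ if its radius is doubled, while an almost exact radius can slow it to $R/\sqrt T$.

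**Keywords:** multiple kernel learning, stochastic subgradient descent, convergence bounds, relative accuracy, minimax rates

## 1. Introduction

Multi Kernel Learning trains a classifier and a combination of $F$ kernels in a single convex problem. In its $p$-norm version, the exponent $p$ moves the combination from sparse to uniform (Kloft et al., 2011). On large training sets it is natural to solve the problem by stochastic subgradient steps, as in Pegasos (Shalev-Shwartz et al., 2007). If $q$ is the dual exponent and $L$ bounds the subgradients, the error after $T$ steps is about $qL^2/(\lambda T)$.

This is slow for the small values of $\lambda$ used in practice. Building on Do et al. (2009), Orabona et al. (2012) proposed OBSCURE, in which an online stage computes a radius $R$ and a second stage optimizes inside the corresponding ball. Up to logarithms, their guarantee is of order

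$$\min\left\{\frac{qL^2}{\lambda T},\ LR\sqrt{\frac qT}\right\}.\tag{1}$$

Later work removed logarithms from such bounds and extended them to the last iterate (Rakhlin et al., 2012; Lacoste-Julien et al., 2012; Hazan and Kale, 2014; Liu and Zhou, 2024). For general Lipschitz losses both orders in $T$ are optimal (Agarwal et al., 2012).

Faster rates are known when the optimal value is small and the loss is smooth (Srebro et al., 2010). For the hinge loss with one kernel, the closest results are those of Zhang (2003, 2004). He obtains multiplicative risk bounds for the exact empirical minimizer by a leave-one-out argument, and relates stochastic gradient descent to the Perceptron. Cotter et al. (2012) reach relative accuracy with steps that each examine the whole training set. Panagiotakopoulos and Tsampouka (2013) rewrite Pegasos as a Perceptron with a growing margin and use relative accuracy as a stopping rule, without a rate. Uniform approximation is too costly for our purpose: preserving the SVM objective everywhere to relative accuracy $\epsilon$ takes $\Theta((\lambda\epsilon)^{-2})$ samples (Alishahi et al., 2026).

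The cost of many kernels has mostly been studied for generalization. It can be additive in $F$ (Srebro and Ben-David, 2006) or multiplicative in $\log F$ (Cortes et al., 2010), and spectral assumptions give faster rates (Kloft and Blanchard, 2012). These results do not tell whether the factors $q$ and $1/\lambda$ in (1) must multiply.

Our starting point is that the online stage certifies a bound on the optimal *value*, while (1) uses only a bound on the optimal *norm*. Our main contribution is the minimax rate under this certificate. With $n=\lambda T/L^2$ and $\chi=\min\{1,\sqrt F/(RL)\}$, it is, up to logarithms,

$$\lambda R^2\,\min\left\{1,\ \frac1n+\min\left[\Big(\frac\chi n\Big)^{1/2},\ q^{1/3}\Big(\frac\chi n\Big)^{2/3},\ \frac qn\right]\right\}.\tag{2}$$

A simple algorithm attains the last branch, $qL^2R^2/T$, with no logarithm. This is the square of the second term of (1), and $\lambda R^2$ times the first. The other branches show that, with few kernels, the full factor $q$ has to be paid only at high accuracy.

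Section 2 states the problem and Section 3 presents the algorithms. Section 4 proves the upper bounds and revisits OBSCURE, while Section 5 proves the lower bounds. Section 6 discusses what remains open.

## 2. p-norm Multi Kernel Learning

We first fix the notation, then recall OBSCURE and formulate the question.

### 2.1 Definitions

#### 2.1.1 GROUP NORM

A vector $w=[w^j]_1^F$ has one Euclidean block per kernel. For $1\le p\le2$ and $1/p+1/q=1$, we write $\|w\|=\|w\|_{2,p}$ for the $p$-norm of the block norms. Its dual is $\|\cdot\|_*=\|\cdot\|_{2,q}$. For $q<\infty$ let

$$J(\theta)=\nabla\tfrac12\|\theta\|_*^2=\Big[\big(\|\theta^j\|_2/\|\theta\|_*\big)^{q-2}\theta^j\Big]_1^F,\qquad D(u,\theta)=\tfrac12\|u\|^2-u\cdot\theta+\tfrac12\|\theta\|_*^2\ge0,$$

with $J(0)=0$. The letter $C$ denotes absolute constants that may change from line to line.

#### 2.1.2 LOSS FUNCTION

A *hinge loss* assigns to each example a set $\Psi(x,y)$ of at most $M$ vectors with $\|\psi\|_*\le L$, and equals

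$$\ell(w,x,y)=\max_{\psi\in\Psi(x,y)}|1-w\cdot\psi|_+ .$$

The binary loss has $\Psi=\{y\phi(x)\}$. The multiclass loss has $\Psi=\{\phi(x,y)-\phi(x,y'):y'\ne y\}$.

Let $\ell_t$ be the loss of the example drawn in round $t$, and $w_t$ the current iterate. If $\ell_t(w_t)>0$, we call the round an *update*, set $b_t=1$, and let $\psi_t$ be a maximizing vector. Otherwise $b_t=0$ and $\psi_t=0$. In both cases, for every $u$,

$$\ell_t(w_t)=b_t-w_t\cdot\psi_t,\qquad \ell_t(u)\ge b_t-u\cdot\psi_t,\qquad\|\psi_t\|_*^2\le L^2b_t.\tag{3}$$

The number of updates is $U_T=\sum_{t\le T}b_t$.

#### 2.1.3 OBJECTIVE

We minimize

$$f(w)=r(w)+\mathbb E\,\ell(w,x,y),\qquad r(w)=\tfrac\lambda2\|w\|^2.$$

The expectation is over a finite training set of arbitrary size $N$. We allow weights on the examples, since these can be approximated arbitrarily well by repetitions. Let $w^*$ be a minimizer and $f^*=f(w^*)$.

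### 2.2 The Certificate of the Online Stage

The first stage of OBSCURE predicts with $w_t=\frac\eta qJ(\sum_{i<t}\psi_i)$. It returns its final vector $w_0$ and $R=\sqrt{2f(w_0)/\lambda}$. Hence

$$f^*\le f(w_0)\le\lambda R^2/2,\tag{4}$$

and in particular $\|w^*\|\le R$.

We describe the second stage with a general radius $\varrho$, and with its dual vector divided by $q$. It predicts with $w_t=J(v_t)$. Starting from $s_0=0$, it defines $\xi_t\ge0$ through

$$s_t=s_{t-1}+\xi_t,\quad\alpha_t=\lambda t+s_t,\quad G_t=\lambda\|w_t\|+\|\psi_t\|_*,\quad \xi_t\alpha_t=\frac{qG_t^2}{4\varrho^2}.\tag{5}$$

Then $v_{t+1}$ is $(1-\lambda/\alpha_t)v_t+\psi_t/\alpha_t$, scaled down to dual norm $\varrho$ if it is longer. OBSCURE starts from $w_0$ and uses $\varrho=R$.

Now consider any method that receives the parameters, a vector $w_0$ satisfying (4), and $T$ independent examples with their feature vectors. Let $\mathcal E$ be the infimum, over such methods, of the worst-case value of $\mathbb Ef(\hat w)-f^*$, where $\hat w$ is the output. We study $\mathcal E$ when

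$$F\ge2,\qquad RL\ge6,\qquad\lambda R^2\le2.\tag{6}$$

The last condition loses nothing, because $f(0)=1$. With $n$ and $\chi$ as in (2), we abbreviate

$$\varepsilon_1=\min\{(\chi/n)^{1/2},\,q^{1/3}(\chi/n)^{2/3}\},\qquad\varepsilon=\min\{\varepsilon_1,\,q/n\}.$$

Replacing $(\psi,w,\lambda,R)$ by $(\psi/L,Lw,\lambda/L^2,LR)$ preserves $f$, $n$, $\chi$ and $\lambda R^2$. We may therefore take $L=1$ in proofs.

## 3. The Algorithms

Algorithm 1 is regularized dual averaging (Xiao, 2010) with the linear weights of Lacoste-Julien et al. (2012), shifted by $2qL^2/\lambda$. The shift joins the two stages of OBSCURE in one recursion. As $\lambda\to0$ the recursion becomes the online stage with $\eta=1/L^2$, while for large $t$ it takes Pegasos-like steps. It needs neither $R$ nor a projection.

**Algorithm 1** Shifted dual averaging

1. **Input:** $q<\infty$, $L$, $\lambda$, $T$
2. **Initialize:** $\theta_0=0$, $\kappa=qL^2/\lambda$, $a_t=t+2\kappa$, $A_t=a_ta_{t+1}/2$
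3. **for** $t=1,\dots,T$ **do**
4. &emsp; $w_t=J(\theta_{t-1})/(\lambda A_t)$
5. &emsp; Draw an example and set $\theta_t=\theta_{t-1}+a_t\psi_t$
6. **return** $\hat w=\sum_{t=1}^Ta_tw_t\big/\sum_{t=1}^Ta_t$

With few kernels it pays to choose the kernel weights on separate data. Let $\mathcal B$ be the set of $\beta\in\mathbb R^F$ with entries in $\{1,\dots,FT+1\}/(FT+F)$ and $\|\beta\|_{p/(2-p)}\le1$. Each $\beta$ defines a problem with the single kernel $\sum_j\beta_jK^j$. Its objective $f_\beta$ is $f$ with $\|w\|^2$ replaced by $\|w\|_\beta^2=\sum_j\|w^j\|_2^2/\beta_j$.

**Algorithm 2** Selection of the kernel weights

1. **Input:** $p$, $L$, $\lambda$, $T$, $w_0$, $R$
2. Draw $T$ examples
3. **for** $\beta\in\mathcal B$ **do**
4. &emsp; Run Algorithm 1 for $f_\beta$ on these examples, with $q=2$, to get $w_\beta$
5. &emsp; If $\|w_\beta\|>R$, replace $w_\beta$ by $w_0$
6. Draw $T$ new examples and let $\hat f$ be the empirical version of $f$ on them
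7. **return** the $w_\beta$ that minimizes $\hat f$

### 3.1 Implementation

Algorithm 1 stores an example only on an update, so round $t$ needs kernel values only against $U_{t-1}$ stored examples and the current one. Its guarantee also holds for one iterate drawn with probability proportional to $a_t$, which has a single set of kernel weights. Algorithm 2 takes time exponential in $F$. We use it only to identify the minimax rate.

## 4. Analysis

Our main result is the following. Its upper bound is proved in this section and its lower bound in Section 5.

**Theorem 1** *Let $1\le p\le2$ and $T\ge1$, and assume (6). Then*

$$\frac1C\,\lambda R^2\min\Big\{1,\frac1n+\varepsilon\Big\}\ \le\ \mathcal E\ \le\ C\ln^{5/2}(2FMT)\,\lambda R^2\min\Big\{1,\frac1n+\varepsilon\Big\}.$$

When $q\chi\ge1$, the rate passes through four regimes.

| Range of $n=\lambda T/L^2$ | $\mathcal E/(\lambda R^2)$, up to logarithms |
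|---|---|
| $1\le n\le1/\chi$ | $1/n$ |
| $1/\chi\le n\le q^2\chi$ | $(\chi/n)^{1/2}$ |
| $q^2\chi\le n\le q^2/\chi^2$ | $q^{1/3}(\chi/n)^{2/3}$ |
| $n\ge q^2/\chi^2$ | $q/n$ |

We use three standard properties of the group norm. The first is a direct computation. The others express the $q$-smoothness of $\frac12\|\cdot\|_*^2$ and the dual strong convexity (Kakade et al., 2012).

**Lemma 2** *Let $2\le q<\infty$. Then*

1. $\|J(\theta)\|=\|\theta\|_*$ *and* $J(\theta)\cdot\theta=\|\theta\|_*^2$;
2. $D(u,\theta+z)\le D(u,\theta)-z\cdot(u-J(\theta))+\frac q2\|z\|_*^2$;
3. $f(w)-f^*\ge\frac\lambda{2q}\|w-w^*\|^2$.

The next theorem turns the usual additive error into a relative one. Its proof compares the iterates with $2w^*$ as well as $w^*$, a rescaling familiar from Perceptron mistake bounds (Gentile, 2003).

**Theorem 3** *For every $\lambda>0$ and $T\ge1$, Algorithm 1 satisfies*

$$\mathbb Ef(\hat w)\le\Big(1+\frac{16qL^2}{\lambda T}\Big)f^*,\qquad\mathbb EU_T\le8(T+\kappa)f^*.$$

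*Under (4), its error is therefore at most $8qL^2R^2/T$.*

**Proof** Let $\Phi_t=\|\theta_t\|_*^2/(2\lambda A_t)$. Note that $A_t-A_{t-1}=a_t$ and $a_t^2\le2A_t$. Property 2 with $u=0$, together with (3), gives

$$\Phi_t\le A_tr(w_t)+a_t\big(b_t-\ell_t(w_t)\big)+\kappa b_t .$$

We also have $\Phi_{t-1}=(A_t^2/A_{t-1})\,r(w_t)\ge(A_t+a_t)\,r(w_t)$. Subtract and sum. With $S_T=\sum_{t\le T}a_tb_t$, this yields

$$\Phi_T+\sum_{t=1}^Ta_t\big(r(w_t)+\ell_t(w_t)\big)\le S_T+\kappa U_T.$$

For $c\ge1$, the Fenchel–Young inequality and (3) imply

$$\Phi_T\ge c\,w^*\cdot\theta_T-c^2A_Tr(w^*)\ge cS_T-c\sum_{t=1}^Ta_t\ell_t(w^*)-c^2A_Tr(w^*).$$

Since $w_t$ is independent of the $t$-th example, taking expectations gives

$$\sum_{t=1}^Ta_t\,\mathbb Ef(w_t)+(c-1)\,\mathbb ES_T\le c^2A_Tf^*+\kappa\,\mathbb EU_T.\tag{7}$$

First take $c=2$. As $\kappa U_T\le S_T/2$, we get $\mathbb ES_T\le4a_Ta_{T+1}f^*$ for every $T$. Summation by parts then gives

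$$\mathbb EU_T=\frac{\mathbb ES_T}{a_T}+\sum_{t<T}\frac{\mathbb ES_t}{a_ta_{t+1}}\le4(a_{T+1}+T-1)f^*=8(T+\kappa)f^*.$$

Now take $c=1$ in (7). By convexity,

$$\mathbb Ef(\hat w)-f^*\le\frac{A_0+8\kappa(T+\kappa)}{A_T-A_0}f^*=\frac{2\kappa}T\cdot\frac{10\kappa+8T+1}{4\kappa+T+1}f^*\le\frac{16\kappa}Tf^*.\qquad■$$

Thus relative accuracy $\epsilon\le1$ is reached with $O(qL^2R^2/\epsilon)$ stored examples in expectation, however small $\lambda$ is.

The same rescaling helps methods that revisit a small training set. For the binary loss, the function $\ell_\epsilon(w)=\max_{0\le a\le1}\{a(1+\epsilon-w\cdot\psi)-\epsilon a^2\}$ is $L^2/(2\epsilon)$-smooth and satisfies

$$\ell(w)\le\ell_\epsilon(w)\le(1+\epsilon)\,\ell\big(w/(1+\epsilon)\big).$$

So the smoothed objective dominates $f$ and has minimum at most $(1+\epsilon)^2f^*$. Lan and Zhou (2018) minimize an average of $N$ convex $H$-smooth functions plus a $\mu$-strongly convex regularizer, in any norm, with $\tilde O(N+\sqrt{NH/\mu})$ gradients. Hence $\tilde O(N+\sqrt{N\kappa/\epsilon})$ gradients, the usual count for additive accuracy $\epsilon$, give relative accuracy $\epsilon$.

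For $p$ equal or very close to 1, we change the exponent.

**Corollary 4** *Let $1\le p\le2$ and $z=\sqrt{(1+\ln F)/n}\le1$. With suitable inputs, Algorithm 1 achieves $\mathbb Ef(\hat w)\le(1+240z)f^*$.*

**Proof** Let $s=2nz\ge2$. If $q\le s$, apply Theorem 3. Otherwise run the algorithm on the objective $f'$ with dual exponent $s$, for which $F^{1/s}L$ bounds the subgradients. We have $f'\le f\le F^{2/s}f'$ and $F^{2/s}\le e^z$. Therefore $\mathbb Ef(\hat w)\le e^z(1+32e^zz)f^*\le(1+240z)f^*$. ■

### 4.1 Few Kernels

Algorithm 2 selects among roughly $e^F$ vectors whose losses can be as large as $RL$. A union bound would cost $RLF$ in the deviation. The next lemma reduces this to $RL\sqrt F$, up to logarithms. It combines the covering argument of Zhang (2002) with a variance bound for nonnegative functions used in sparsification (see Jambulapati et al., 2023).

**Lemma 5** *Let $L=1$. Let $\mathcal W\ni w^*$ be a set of at most $e^d$ vectors, $d\ge1$, each satisfying $\|w-w^*\|\le\varrho$ and $f(w)\le\bar f$. Let $\hat f$ be the empirical objective on $T$ examples, and define*

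$$Z=\max_{w\in\mathcal W}\big|(\hat f-f)(w)-(\hat f-f)(w^*)\big|,\qquad Q=(1+\ln F)\ln(2MT+1),\qquad\omega=\frac{\varrho\sqrt{dQ}}T.$$

*Then $\mathbb EZ^2\le C(\omega\bar f+\omega^2)$.*

**Proof** Fix the sample, and measure distances by $\max_t|\ell_t(w)-\ell_t(w')|$.

*Covering.* In this step $J$ and $D$ refer to the dual exponent $s=\min\{q,2+2\ln F\}$. In the corresponding norms, $u=w-w^*$ has norm at most $\varrho$, and the at most $MT$ vectors $\psi$ of the sample have dual norm at most 2.

Start from $\theta=0$. While one of these vectors, or its negative, satisfies $\psi\cdot(u-J(\theta))>\delta/2$, add $\delta\psi/(8s)$ to $\theta$. By Property 2, each step lowers $D(u,\theta)$ by at least $\delta^2/(32s)$. So there are at most $16s\varrho^2/\delta^2$ steps. Two elements of $\mathcal W$ with the same sequence of steps are within distance $\delta$. Hence $\mathcal W$ contains a $\delta$-net of log-cardinality at most

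$$h(\delta)=\min\{d,\ 32Q\varrho^2/\delta^2\}.$$

*Chaining.* Let $S=\max_{w\in\mathcal W}\frac1T\sum_t\ell_t(w)$. The losses are nonnegative, so elements $w,w'$ within distance $\delta$ satisfy

$$\frac1T\sum_t\big(\ell_t(w)-\ell_t(w')\big)^2\le\frac\delta T\sum_t\big(\ell_t(w)+\ell_t(w')\big)\le2\delta S.$$

Take nets at the scales $\delta_i=2^{-i}\varrho$, the first being $\{w^*\}$. With independent random signs $\sigma_t$, decompose $\frac1T\sum_t\sigma_t(\ell_t(w)-\ell_t(w^*))$ along the nearest points to $w$ in these nets. Level $i$ has at most $e^{2h(\delta_i)}$ increments, each sub-Gaussian with variance parameter $6\delta_iS/T$. The $L^2$ norm of their maximum is at most $C\sqrt{\delta_ih(\delta_i)S/T}$.

The function $\delta h(\delta)$ peaks at the value $\varrho\sqrt{32dQ}$, and along the $\delta_i$ it decays geometrically on both sides of the peak. The sum over the levels is therefore at most $C\sqrt{\omega S}$. Symmetrization gives $\mathbb EZ^2\le C\omega\,\mathbb ES$.

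Finally, $S\le\bar f+Z+(\hat f-f)(w^*)$, so $\mathbb ES\le\bar f+(\mathbb EZ^2)^{1/2}$. Solving the resulting quadratic inequality proves the lemma. ■

**Theorem 6** *Assume (4), (6), $F\le(RL)^2$ and $n\ge1$. For every $1\le p\le2$, Algorithm 2, which uses $2T$ examples, satisfies*

$$\mathbb Ef(\hat w)-f^*\le C\ln^{5/2}(FMT)\,\lambda R^2\Big(\frac1n+\varepsilon_1\Big).$$

**Proof** Take $L=1$, so that $1/T\le\lambda\le1/18$. Write $\Delta(w)=f(w)-f^*$ and $\hat\Delta(w)=\hat f(w)-\hat f(w^*)$.

*One candidate is good.* For $\beta\in\mathcal B$, Hölder's inequality gives $\sum_j\beta_j\|\psi^j\|_2^2\le\|\psi\|_*^2$, and by duality $f\le f_\beta$. If $w^*\neq0$, the weights $\beta_j^*=(\|w^{*j}\|_2/\|w^*\|)^{2-p}$ have unit $p/(2-p)$-norm and give $\|w^*\|_{\beta^*}=\|w^*\|$, zero blocks being omitted. The point

$$\beta_j=\frac{\lfloor FT\beta_j^*\rfloor+1}{FT+F}$$

lies in $\mathcal B$ and satisfies $f_\beta(w^*)\le(1+1/T)f^*$. If $w^*=0$, every point of $\mathcal B$ does. By (4), line 5 can only lower $f$. Theorem 3 thus yields

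$$\mathbb E\min_\beta\Delta(w_\beta)\le\big[(1+32/n)(1+1/T)-1\big]f^*\le33\lambda R^2/n.\tag{8}$$

*The selection loses little.* Condition on the candidates. Set

$$\Lambda=\ln^{3/2}(FMT),\qquad\gamma_j=2^j\Lambda(1/n+\varepsilon_1),\qquad\Delta_j=\lambda R^2\gamma_j\qquad(j\ge0).$$

Let $\mathcal W_j$ consist of $w^*$ and the candidates with $\Delta(w)\le\Delta_j$, and let $Z_j$ be its deviation as in Lemma 5. Every candidate has norm at most $R$, so $\Delta(w)\le\lambda R^2/2+2R\le\lambda R^2T$. Only $O(\ln T)$ indices $j$ are therefore needed.

Let $j$ be the least index with $\hat w\in\mathcal W_j$. Then $\Delta_j\le\Delta_0+2\Delta(\hat w)$, and

$$\Delta(\hat w)\le\hat\Delta(\hat w)+Z_j\le\hat\Delta(\hat w)+Z_j^2/\Delta_j+\Delta_j/4.$$

Rearranging, and using $\mathbb E\hat\Delta(\hat w)\le\min_\beta\Delta(w_\beta)$, we obtain

$$\mathbb E\Delta(\hat w)\le2\min_\beta\Delta(w_\beta)+\frac{\Delta_0}2+2\sum_j\frac{\mathbb EZ_j^2}{\Delta_j}.\tag{9}$$

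By Property 3, $\mathcal W_j$ lies within distance $2Rt_j$ of $w^*$, where $t_j=\min\{1,\sqrt{q\gamma_j}\}$. Lemma 5 applies with $d=CF\ln(FT)$, $\bar f=\lambda R^2(1+\gamma_j)$ and $\omega\le C\lambda R^2\Lambda\chi t_j/n$. It gives

$$\frac{\mathbb EZ_j^2}{\Delta_j}\le C\lambda R^2\left(\Lambda\frac{\chi t_j}{n\gamma_j}+\frac\Lambda n+\frac{\Lambda^2}{n^2\gamma_j}\right).$$

Since $\gamma_j\ge\varepsilon_1$, the definition of $\varepsilon_1$ implies

$$\frac{\chi t_j}{n\gamma_j}\le\frac\chi n\min\Big\{\frac1{\varepsilon_1},\sqrt{\frac q{\varepsilon_1}}\Big\}\le\varepsilon_1.$$

Also $\gamma_j\ge\Lambda/n$. Each term of the sum in (9) is thus at most $C\Delta_0$, and (8) completes the proof. ■

The upper bound of Theorem 1 follows by choosing the best of these methods. Returning $w_0$ costs at most $\lambda R^2/2$, which settles the case $n\le4(1+\ln F)$. Theorem 3 gives the branch $q/n$. If $F\le(RL)^2$, Theorem 6 with $\lfloor T/2\rfloor$ gives the other branches. If $F>(RL)^2$, then $\chi=1$, and $q^{1/3}n^{-2/3}$ is a weighted geometric mean of $q/n$ and $n^{-1/2}$. In that case $\varepsilon=\min\{q/n,n^{-1/2}\}$, and Corollary 4 supplies the remaining branch.

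### 4.2 The Radius of OBSCURE

The proof of Theorem 3 needs the competitor $2w^*$. A projection can exclude this vector, and doubling the radius restores it.

**Theorem 7** *Let $p>1$ and $\lambda\le L^2$, and assume (4). Run the second stage of OBSCURE with $\varrho=2R$, from any point of that ball. The average $\hat w$ of its $T$ iterates satisfies*

$$\mathbb Ef(\hat w)-f^*\le\frac{128\,qL^2R^2}T\left(1+\ln\Big(1+\frac{\lambda T}{4qL^2}\Big)\right).$$

**Proof** Let $\|u\|\le\varrho$ and $D_t=D(u,v_t)\le2\varrho^2$. Along any ray, $D(u,\cdot)$ is nondecreasing beyond dual norm $\varrho$, so the rescaling step cannot increase it. Property 2, equation (5) and the identity $\lambda v_t\cdot(w_t-u)=r(w_t)-r(u)+\lambda D_t$ give

$$r(w_t)-r(u)+\psi_t\cdot(u-w_t)\le(\alpha_{t-1}+\xi_t)D_t-\alpha_tD_{t+1}+2\varrho^2\xi_t,$$

where $\alpha_0=0$. The right sides sum to at most $4\varrho^2s_T$.

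Put $\kappa=qL^2/\lambda$ and $V=\lambda\varrho^2\ge8f^*$. Rounds with $s_t\le4\lambda\kappa$ contribute at most $4\lambda\kappa$ to $s_T$. In the others, $\alpha_t\ge\lambda(t+4\kappa)$. Moreover $G_t^2\le2L^2(V+b_t)$. Taking $u=cw^*$ with $c\in\{1,2\}$ and using (3), we get

$$\sum_{t=1}^T\mathbb Ef(w_t)+(c-1)\,\mathbb EU_T\le c^2Tf^*+16\kappa V+\sum_{t=1}^T\frac{2\kappa(V+\mathbb Eb_t)}{t+4\kappa}.$$

The last sum is at most $(TV+\mathbb EU_T)/2$. So $c=2$ gives $\mathbb EU_T\le8V(T+4\kappa)$ for every $T$. With $\Lambda=\ln(1+T/(4\kappa))$, summation by parts yields $\sum_t\mathbb Eb_t/(t+4\kappa)\le8V(1+\Lambda)$. Now $c=1$ bounds the cumulative error by $32\kappa V(1+\Lambda)$, and $\kappa V=4qL^2R^2$. ■

A smaller $\eta$ makes the bound on $R$ in Orabona et al. (2012, Theorem 4) tighter, and (1) suggests that a tighter radius can only help. The next proposition shows that it can hurt.

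**Proposition 8** *Let $p>1$, $B\ge2$, $T\ge6qB^2$ and $\lambda\le1/(B\sqrt T)$. Let $\eta=qB^2/k$ for an integer $k\ge12B\sqrt{qT}$. There is a separable binary problem with one kernel and $L=1$ on which OBSCURE, with at least $k$ online rounds, behaves as follows with probability at least $0.9$.*

1. *The first stage returns $B\le R\le(1+\eta/q)\|w^*\|$, where $\|w^*\|\le B$.*
2. *Rounds $2,\dots,T$ of the second stage are all updates.*
3. *Every convex combination $w$ of $w_3,\dots,w_T$ has $f(w)-f^*\ge B/(50\sqrt{qT})$.*

**Proof** Let $\gamma=1/B$ and $\tau=B/(6\sqrt{qT})\le1/(14q)$. Take $N=10(k+T)^2$ examples with vectors $\gamma e_0+\sqrt{1-\gamma^2}\,e_i$, where the $e_i$ are orthonormal. With probability at least $0.9$, the first $k$ draws of stage 1 and the $T$ draws of stage 2 are all distinct. We work on this event.

For a vector $w$, let $a=\gamma\,w\cdot e_0$ and $z=\gamma^2\|w\|^2-a^2$. Unseen examples have margin $a$. Adding $h$ times an unseen example raises $a$ by $h\gamma^2$ and $z$ by $h^2\gamma^2(1-\gamma^2)$.

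Stage 1 uses $h=B^2/k$. After $k$ rounds it has $a=1$ and zero loss, so it stops updating, and

$$1\le\gamma^2R^2\le1+B^2/k\le1+\tau/2.$$

Let $\mu$ be the mean example, so $\|\mu\|^2=\gamma^2+(1-\gamma^2)/N\ge\lambda$. The vector $\mu/\|\mu\|^2$ has all margins equal to 1 and satisfies the optimality condition, so it is $w^*$. Item 1 follows.

In stage 2, $G_t/R\le\lambda+\gamma\le5\gamma/4$. By (5), $s_t^2\le2\sum_{i\le t}\xi_i\alpha_i\le qt\gamma^2$. Hence $\alpha_t\le2\gamma\sqrt{qt}$, and every step size $h=1/\alpha_t$ is at least $3\tau$.

Round 1 only shrinks the vector, so round 2 is an update, with $h\gamma\ge1/\sqrt{8q}$. After it,

$$\frac z{a^2}\ge\frac{\frac34(h\gamma)^2}{(1+h\gamma/2)^2}\ge\frac1{14q}\ge\tau .$$

Scaling preserves the inequality $z\ge\tau a^2$. So do later updates, because they occur at $0\le a<1$ and $\frac34h\ge\tau(2+h/4)$. The projection enforces $a^2+z\le1+\tau/2$. Therefore $a\le1-\tau/5$ from $w_3$ on, which proves item 2.

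The bound on $a$ passes to convex combinations. At least $0.9N$ examples are unseen, $f^*\le\lambda B^2/2$, and $\lambda B^2\le0.3$. Thus

$$f(w)-f^*\ge0.9(1-a)-\tfrac12\lambda B^2(1-a^2)\ge0.6(1-a)\ge B/(50\sqrt{qT}).\qquad■$$

## 5. Lower Bounds

In this section $L=1$, and all hinge losses are binary. We assume (6) and set $B=R/3\ge2$ and $V=\lambda B^2\le2/9$.

### 5.1 Hinge Losses

We use Assouad's method. One type of example fixes the scale of the solution, and a second type hides $m$ signs.

**Lemma 9** *Let $0<h\le B/2$, and let $\psi_0,\dots,\psi_m$ have dual norm at most 1. Suppose that for each $\sigma\in\{-1,1\}^m\cup\{0\}$ there is a vector $u_\sigma$ with*

$$u_\sigma\cdot\psi_0=B,\qquad u_\sigma\cdot\psi_i=2h\sigma_i\quad(i\ge1),\qquad\|u_\sigma\|^2\le B^2(1+2\Gamma),$$

*and that $\|u_0\|=B$. Put $\pi=V/\max\{1,h\}$ and $\nu=\min\{1,\frac12\sqrt{m/(\pi T)}\}$. Then*

$$\mathcal E\ge V\big(\tfrac12\min\{1,h\}\,\nu-\Gamma\big).$$

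**Proof** Draw $\sigma$ uniformly from $\{-1,1\}^m$. The vector of an example is

- $\psi_0/B$, with probability $2V$;
- $(1-h)\psi_0/B+\zeta\psi_i/2$, with probability $\pi$, where $i$ is uniform in $\{1,\dots,m\}$ and the sign $\zeta$ has mean $\nu\sigma_i$;
- $\psi_0$, otherwise.

All these vectors have dual norm at most 1. Since $f(u_0)=V/2+\pi h\le\lambda R^2/2$, we may supply $w_0=u_0$. At $u_\sigma$ only the second type has a loss, equal to $h(1-\zeta\sigma_i)$. Hence

$$f^*\le V/2+V\Gamma+\pi h(1-\nu).\tag{10}$$

Reveal to the method the type, $i$ and $\zeta$ of every draw, and let $\hat\sigma_i$ be the posterior mean of $\sigma_i$. Given $k$ draws with index $i$, $\mathbb E|\hat\sigma_i|$ is the total variation distance between the two laws of their signs. These laws have Hellinger affinity $(1-\nu^2)^{k/2}$, so the distance is at most $\sqrt{1-(1-\nu^2)^k}\le\nu\sqrt k$. Averaging over $k$ gives $\mathbb E|\hat\sigma_i|\le\nu\sqrt{\pi T/m}\le1/2$.

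Let $w$ be the output and $a=w\cdot\psi_0/B$, so that $r(w)\ge Va^2/2$. The two examples with index $i$ have nonnegative losses whose sum is at least $2[h+(1-h)(1-a)]$. Given the data, each of the two signs has probability at least $(1-\nu|\hat\sigma_i|)/2$. With $\pi'=\pi(1-\frac\nu m\sum_i|\hat\sigma_i|)$, we obtain

$$\mathbb E[f(w)\mid\text{data}]\ge\tfrac V2a^2+2V|1-a|_++\pi'\big[h+(1-h)(1-a)\big].$$

The first two terms sum to at least $V/2+V|1-a|$, while $\pi'|1-h|\le V$. So the right side is at least $V/2+\pi'h$. Taking expectations gives $\mathbb Ef(w)\ge V/2+\pi h(1-\nu/2)$. Subtracting (10) proves the claim. ■

We apply the lemma twice. The signs are hidden first inside one kernel, and then in the balance between kernels, where the regularizer has curvature only $1/q$.

**Theorem 10** *If $n\ge1$, then $\mathcal E\ge V\max\{1/(160n),\ \varepsilon/2500\}$.*

**Proof** *One kernel.* Set the other kernels to zero. Take orthonormal $\psi_i$ and $u_\sigma=B\psi_0+2h\sum_i\sigma_i\psi_i$, with $m=\lceil4VT\rceil\le5B^2n$ and $h=1/(40n)$. Then $\nu=1$ and $\Gamma=2h^2m/B^2\le h/4$. Lemma 9 gives $\mathcal E\ge Vh/4$.

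*Several kernels.* Let $G=\lfloor F/2\rfloor$ and $m=\lceil\chi^2R^2/400\rceil$. We need a matrix $H\in\{-1,1\}^{m\times G}$, of the kind studied by Kashin (1977), whose columns satisfy

$$\frac1G\sum_g|x\cdot H_g|\ge\frac12\|x\|_2\qquad\text{for all }x\in\mathbb R^m.\tag{11}$$

If $m=1$, any sign matrix works. Otherwise $G\ge100m$, and we draw $H$ at random. For a unit vector $x$, Khintchine's inequality gives $\mathbb E|x\cdot H_g|\ge1/\sqrt2$ (Szarek, 1976). By symmetrization and contraction, the largest downward deviation of the left side of (11) over the unit sphere has expectation at most $2\sqrt{m/G}\le1/5$. So some $H$ satisfies (11).

The left side of (11) is the support function of $\{Hc/G:c\in[-1,1]^G\}$. This set therefore contains the Euclidean ball of radius $1/2$. For each $\sigma$, choose $c\in[-1,1]^G$ with $Hc/G=\sigma/(2\sqrt m)$, taking $c=0$ when $\sigma=0$.

Use $2G$ one-dimensional kernels, indexed by $(g,s)$ with $s=\pm1$, and set any remaining kernel to zero. For $0<t\le1$ define

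$$\psi_0^{g,s}=(2G)^{-1/q},\qquad\psi_i^{g,s}=(2G)^{-1/q}H_{ig}s,\qquad u_\sigma^{g,s}=B(2G)^{-1/p}(1+tc_gs).$$

The inner products are those required by Lemma 9, with $h=t/\chi'\le B/4$, where $\chi'=4\sqrt m/B\in[0.6\chi,3]$.

The numbers $1+tc_gs$ are nonnegative, with mean 1 and mean square at most $1+t^2$. Interpolating between the $L^1$ and $L^2$ norms gives

$$\|u_\sigma\|^2\le B^2(1+t^2)^{2/q}\le B^2(1+2t^2/q).$$

So we may take $\Gamma=t^2/q$, which is 0 for $p=1$. Also $\nu=\chi'\sqrt{\max\{1,h\}}/(8\sqrt n)$, as this number is below 1. Lemma 9 yields

$$\frac{\mathcal E}V\ge\frac{\min\{t,\sqrt{\chi't}\}}{16\sqrt n}-\frac{t^2}q\ge\frac{\min\{t,\sqrt{\chi t}\}}{25\sqrt n}-\frac{t^2}q.$$

Let $t_0=\min\{1,\sqrt{q\varepsilon}\}$. We claim that $\min\{t_0,\sqrt{\chi t_0}\}\ge\varepsilon\sqrt n$. If $t_0=1$, this says $\varepsilon\le(\chi/n)^{1/2}$. Otherwise it says $\varepsilon\le q/n$ and $\varepsilon\le q^{1/3}(\chi/n)^{2/3}$. All three hold by definition. Taking $t=t_0/50$ gives $\mathcal E/V\ge\varepsilon/1250-\varepsilon/2500$. ■

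The error $\mathcal E$ is nonincreasing in $T$. For $n<1$ we may therefore apply the theorem with $\lceil1/\lambda\rceil$ examples, which gives $\mathcal E\ge V/320$. This completes the proof of Theorem 1.

### 5.2 Other Lipschitz Losses

OBSCURE accepts any convex Lipschitz loss, but the improvement does not extend that far. The following example adapts one of Srebro et al. (2010).

**Proposition 11** *For the absolute loss $|y-w\cdot\phi(x)|$ with $\|\phi(x)\|_*\le1$, the minimax error under (4) is at least $\min\{\lambda R^2/8,\ 1/(32\lambda T)\}$.*

**Proof** Let $m=4T$ and $h=\min\{\lambda R^2/4,1/(16\lambda T)\}$. Using one kernel, take the $2m$ examples $(e_0\pm e_i)/\sqrt2$ with targets $1\pm h\sigma_i$, where the $\sigma_i$ are random signs. The vector $w_0=\sqrt2e_0$ has $f(w_0)=\lambda+h\le\lambda R^2/2$. Interpolating all the targets gives $f^*\le\lambda+\lambda mh^2\le\lambda+h/4$.

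For an output $w$, let $a=w\cdot e_0/\sqrt2$. The mean loss on pair $i$ is $\max\{|1-a|,\,|w\cdot e_i/\sqrt2-h\sigma_i|\}$. At least $3m/4$ pairs are unseen, and each of them has posterior expected loss at least $h$. Hence

$$\mathbb E[f(w)\mid\text{data}]\ge\lambda a^2+\tfrac14|1-a|+\tfrac34h\ge\lambda+\tfrac34h,$$

because $\lambda\le1/8$. The error is at least $h/2$. ■

## 6. Conclusions and Discussion

This paper determines how fast $p$-norm MKL can be optimized once an online stage has bounded the optimal value. For fixed $p>1$ and hinge losses, the minimax error is $\Theta(\min\{\lambda R^2,L^2R^2/T\})$, attained by the better of the warm start and Algorithm 1. Uniformly in $p$ and $F$, it is (2) up to logarithms. The number of kernels enters through $\sqrt F/(RL)$, and beyond $F=(RL)^2$ it matters at most logarithmically. For OBSCURE the results suggest a one-line change: project onto the ball of radius $2R$.

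Our bounds hold in expectation and do not cover the last iterate, and we have not tested the algorithms experimentally. The lower bounds concern sampling from an arbitrarily large training set. It remains open whether the logarithmic gap in Theorem 1 can be closed, and whether the rates for few kernels can be attained in time polynomial in $F$.
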